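\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\X}{\vk{X}}
\newcommand{\U}{\vk{U}}
\newcommand{\Z}{\vk{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\vk{P}\{#1\}}
\newcommand{\E}[1]{\vk{E}\{#1\}}
\newcommand{\oF}{\overline{F}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\equaldis}{\stackrel{d}{=}}
\newcommand{\ralp}{\mathcal{R}_\alpha}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large A short proof and a correction of the Kotz approximation\\[1mm]
for $W_p$ scale mixtures}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Hashorva (2009) states two conditional limits for $W_p$ scale mixtures whose radius is in the Gumbel max-domain of attraction and whose angular density is regularly varying at $1$ with index $\alpha-1$ and polynomially bounded away from $1$. We treat both by one uniform integrability argument. The limit given a threshold exceedance is proved for all $\alpha>0$, and the limit given an exact value for all $\alpha>1$. For $\alpha<1$ the latter is false as stated, even for smooth spherical distributions in the plane. For every $\alpha>0$ we prove that, apart from a degenerate case, it holds if and only if the norm of the conditioning vector satisfies a von Mises relation along the chosen levels.

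\section{Introduction}

Consider a spherical random vector $(X_1,X_2)=R(\cos\Theta,\sin\Theta)$, where the angle $\Theta$ is uniform and independent of the radius $R>0$. If the distribution function $F$ of $R$ is attracted to the Gumbel law, then $X_1$, suitably scaled, is asymptotically Gaussian given that $X_2$ exceeds a high threshold (Berman (1983)). Theorem 3.1 of Hashorva (2009) extends this to $W_p$ scale mixtures in $\R^d$, where the limit is of Kotz type. Part a) of that theorem conditions on the value of a subvector, and part b) on an exceedance of the last coordinate.

The original proof splits an integral against $dF$ at $(1+\varepsilon)u$. It handles the two pieces with lemmas from earlier work on elliptical vectors and with a separate estimate of $\oF((1+\varepsilon)u)/\oF(u)$, where $\oF=1-F$. Part b) is then obtained by integrating a) against the marginal law, whose domain of attraction is quoted from elsewhere. Direct proofs of exceedance limits for bivariate polar vectors with unbounded radius are due to Foug\`eres and Soulier (2010) and Barbe and Seifert (2013). The latter proof has three stages: vague convergence, absence of mass on the axes, and tightness. Both papers use the splitting and the separate tail estimate.

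We take two ideas from this literature. Hashorva and Pakes (2010, proof of Theorem 7.1) write beta-type integrals as expectations of the scaled excess of $R$ and pass to the limit by convergence of moments. Barbe and Seifert (2013) first find the limit of the radial and angular variables and then apply the continuous mapping theorem. This note adds the following.

a) A short proof. A doubling inequality, read off from the definition of the Gumbel domain, bounds all moments of the scaled excess. Our integrands have one polynomial bound on all of $[1,\infty)$, so each part of the theorem reduces to the limit of a single expectation. We need no splitting at $(1+\varepsilon)u$, no separate tail estimate and no prior result on the marginal law. Bounded and unbounded radii are treated together. Besides basic probability we use only three textbook properties of regularly varying functions.

b) A correction. Part a) of the original theorem cannot be proved as printed, because it has counterexamples for each $\alpha<1$, where $\alpha-1$ is the index of the angular density. Under the original hypotheses we find all subsequential limits, and thus determine exactly when the printed conclusion is true. It is always true for $\alpha>1$. Part b) is true for all $\alpha>0$, even without the original growth condition on the angular density.

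Section 2 describes the model. Section 3 contains the theorem and two examples, and Section 4 the proofs. Numbered results of cited papers refer to their arXiv versions.

\section{Preliminaries}

Let $I,J$ be non-empty sets partitioning $\{1,\ldots,d\}$, and fix norms $\|\cdot\|_I,\|\cdot\|_J$ on $\R^{|I|},\R^{|J|}$. Subscripts $I,J$ select subvectors and submatrices. The law $Gamma(a,b)$ has density $b^ax^{a-1}e^{-bx}/\Gamma(a)$, $x>0$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The letters $C,N$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{de}[Hashorva (2009)]
Let $p>0$ and $A\in\R^{d\times d}$. Let $R>0$, $W_p\in(0,1)$, $\U_I$, $\U_J$ be mutually independent, with $\|\U_I\|_I=\|\U_J\|_J=1$. We call $\X=A\vk{S}$ a $W_p$ scale mixture if
\[
\vk{S}_I=RW\U_I,\qquad \vk{S}_J=RW_p\U_J,\qquad W:=(1-W_p^p)^{1/p}.
\]
\end{de}

Throughout, $R$ has distribution function $F$ with upper endpoint $x_F\in(0,\infty]$. As in the original theorem, $W_p$ has a density $g:(0,1)\to(0,\infty)$, the matrix $A_{JJ}$ is invertible, and $A_{JI}=0$. Put $\|\vk{x}_J\|_A:=\|A_{JJ}^{-1}\vk{x}_J\|_J$ and $T:=RW_p$. Then
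\begin{equation}\label{eq:rep}
\X_J=TA_{JJ}\U_J,\qquad T=\|\X_J\|_A,\qquad
\X_I-A_{IJ}A_{JJ}^{-1}\X_J=RW\,A_{II}\U_I .
\end{equation}
The pair $(R,T)$ has law $g(t/r)r^{-1}\,dF(r)\,dt$ on $\{0<t<r\}$. Hence $T$ has the density
\[
q(t):=\int_{(t,\infty)}g(t/r)\,r^{-1}\,dF(r),
\]
which is positive on $(0,x_F)$. For $t\in(0,x_F)$ with $q(t)<\infty$,
\begin{equation}\label{eq:cond}
\pk{R\in dr\mid T=t}=\frac{g(t/r)}{r\,q(t)}\,dF(r),\qquad r>t .
\end{equation}
The vectors $\X_J$ and $(T,\U_J)$ determine each other, and $\U_J$ is independent of $(R,W_p,\U_I)$. So, given $\X_J=\vk{a}_J$, the radius has the law \eqref{eq:cond} with $t=\|\vk{a}_J\|_A$, while $\U_I$ keeps its law and remains independent of $R$. This is the version of the conditional law used in Hashorva (2009).

We write $F\in MDA(\Lambda,w)$ if $w$ is a positive function such that
\begin{equation}\label{eq:gum}
\lim_{u\uparrow x_F}\frac{\oF(u+x/w(u))}{\oF(u)}=e^{-x},\qquad x\in\R .
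\end{equation}
A positive measurable function $\varphi$ is regularly varying at $0$ with index $\beta$ if $\varphi(xs)/\varphi(s)\to x^\beta$ as $s\downarrow0$, for all $x>0$. We use the following facts (Bingham et al.\ (1987), Section 1.5).
\begin{itemize}
\item \emph{Uniform convergence.} The limit is uniform for $x$ in compact subsets of $(0,\infty)$.
\item \emph{Potter's bound.} For each $\eta>0$ there is $s_0>0$ such that $\varphi(xs)/\varphi(s)\le2\max(x^{\beta-\eta},x^{\beta+\eta})$ whenever $s,xs\in(0,s_0]$.
\item \emph{Karamata's theorem.} If $\beta>-1$, then $\int_0^s\varphi(x)\,dx\sim s\varphi(s)/(\beta+1)$ as $s\downarrow0$.
\end{itemize}

\section{Kotz Approximation}

The original theorem makes two assumptions on $g$. The first is that, for some $\alpha>0$,
\begin{equation}\label{eq:rv}
s\mapsto g(1-s)\ \text{ is regularly varying at $0$ with index }\alpha-1 .
\end{equation}
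The second is that for each $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $\gamma_\varepsilon\in\R$ with
\begin{equation}\label{eq:growth}
g(x)\le c_\varepsilon x^{\gamma_\varepsilon},\qquad 0<x<\varepsilon .
\end{equation}
Let $\vk{u}_n\in\R^d$ be such that $\tau_n:=\|\vk{u}_{n,J}\|_A\in(0,x_F)$ and $\tau_n\to x_F$. Set
\[
w_n:=w(\tau_n),\qquad v_n:=\tau_nw_n,\qquad
h_n:=(\tau_n^{1-p}w_n)^{1/p}=\frac{v_n^{1/p}}{\tau_n},\qquad
\theta_n:=\frac{w_n\,\pk{T>\tau_n}}{q(\tau_n)} .
\]
Thus $\theta_n\to1$ is the von Mises relation which says that the hazard rate of $T$ at $\tau_n$ is asymptotic to $w(\tau_n)$. When $q(\tau_n)<\infty$, so that the conditional law is defined, let
\[
\Z_{n,I}\equaldis\bigl(\X_I-A_{IJ}A_{JJ}^{-1}\vk{u}_{n,J}\bigr)\ \big|\ \X_J=\vk{u}_{n,J}.
\]
In the limits below $\ralp,\cE,B_\theta,\U_I$ are mutually independent. Here $\ralp>0$, $\ralp^p$ has law $Gamma(\alpha,1/p)$, $\cE$ is standard exponential, and $\pk{B_\theta=1}=\theta=1-\pk{B_\theta=0}$.

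\begin{theo}\label{th:main}
Let $\X$ be a $W_p$ scale mixture as in Section 2. Suppose that $F\in MDA(\Lambda,w)$ and that \eqref{eq:rv} holds with $\alpha>0$.

a) Assume \eqref{eq:growth}, and let $q(\tau_n)<\infty$ for large $n$. Then $\limsup_n\theta_n\le1$, and along any subsequence on which $\theta_n\to\theta$,
\begin{equation}\label{eq:sub}
h_n\Z_{n,I}\todis B_\theta\,A_{II}\ralp\U_I .
\end{equation}
In particular, the Kotz approximation
\begin{equation}\label{eq:kotz}
h_n\Z_{n,I}\todis A_{II}\ralp\U_I,\qquad n\to\infty,
\end{equation}
holds if and only if $\theta_n\to1$ or $A_{II}\U_I=\vk{0}$ almost surely.

b) Let $J=\{d\}$, $A_{JJ}=1$ and $\pk{U_d=1}>0$. If $p<1$, assume also that $A_{IJ}=0$. Put $1_p:=1$ if $p=1$ and $1_p:=0$ otherwise. Then, as $n\to\infty$,
\begin{equation}\label{eq:exc}
\bigl(h_n(\X_I-\tau_nA_{IJ}),\,w_n(X_d-\tau_n)\bigr)\ \big|\ X_d>\tau_n
\ \todis\ \bigl(A_{II}\ralp\U_I+1_p\,\cE A_{IJ},\ \cE\bigr).
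\end{equation}

c) Assume \eqref{eq:growth}. If $\alpha>1$, then $q(\tau_n)<\infty$ for large $n$, $\theta_n\to1$, and \eqref{eq:kotz} holds. The same conclusions hold under either of the following conditions:
\begin{itemize}
\item[(i)] $g(1-s)\le Cg(1-t)$ for all sufficiently small $t$ and all $s\in(0,t]$;
\item[(ii)] near $x_F$ the law $F$ has a density $f$, and $f(u+x/w(u))\le Cw(u)\oF(u)$ for all $x\in(0,1)$ and all $u$ close to $x_F$.
\end{itemize}
\end{theo}

\begin{remark}
(a) Theorem 3.1 of Hashorva (2009) asserts \eqref{eq:kotz} and \eqref{eq:exc} for all $\alpha>0$ under \eqref{eq:rv} and \eqref{eq:growth}. It also has a density assumption on $\U_J$, which we do not need.

(b) Condition (i) covers $\alpha=1$ when $g$ is bounded away from $0$ and $\infty$ near $1$. Condition (ii) applies to every $\alpha>0$. It holds if $f$ is ultimately non-increasing, since then $f(u)\le w(u)\oF(u-1/w(u))$. It also holds if $f=O(w\oF)$, because $w(u+x/w(u))\sim w(u)$ locally uniformly in $x$ (Resnick (2008), Section 1.1).

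(c) Under \eqref{eq:gum}, \eqref{eq:rv} and \eqref{eq:growth} alone, \eqref{eq:kotz} becomes true once the levels are moved by suitable amounts $o(1/w_n)$. Indeed, by \eqref{eq:joint} below, the integral of the hazard rate of $T$ over $[\tau_n,\tau_n+t/w_n]$ tends to $t$ for each $t>0$. If $t_n\downarrow0$ slowly enough, the interval $[\tau_n,\tau_n+t_n/w_n]$ therefore contains a point $\tau_n'$ at which the hazard rate is at most $(1+o(1))w_n\sim w(\tau_n')$. For these new levels $\liminf_n\theta_n\ge1$, so $\theta_n\to1$ by a).
\end{remark}

The first example below refutes the unrestricted form of \eqref{eq:kotz}. The second shows that (i) cannot be weakened.

\medskip
{\bf Example 1.} [Spherical vectors in the plane]
Let $\X=R(\cos\Theta,\sin\Theta)$ be as in the Introduction, with $I=\{1\}$ and $J=\{2\}$. Here $A$ is the identity, $p=2$, $U_1,U_2$ are independent fair signs, and $g(x)=(2/\pi)(1-x^2)^{-1/2}$. So \eqref{eq:rv} and \eqref{eq:growth} hold with $\alpha=1/2$, and the right side of \eqref{eq:kotz} is standard Gaussian. Put
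\[
a_n:=e^{-\sqrt{n-1}}-e^{-\sqrt n},\qquad
\varepsilon_n:=\tfrac12(a_n/n)^2<\tfrac12,\qquad n\ge1 .
\]
Let $R$ be any radius with $\pk{R^2\in[n,n+\varepsilon_n]}=a_n$ for all $n$. It may be discrete, or it may have an infinitely differentiable density. For $u^2\in[n,n+1)$ we have $e^{-\sqrt n}\le\oF(u)\le e^{-\sqrt{n-1}}$. Hence $\oF(u)\sim e^{-u}$, and $F\in MDA(\Lambda,w)$ with $w\equiv1$.

Take any $\tau_n>0$ with $\tau_n^2\in(n-\varepsilon_n,n)$. By \eqref{eq:cond}, the law of $R$ given $X_2=\tau_n$ is proportional to the finite measure $(r^2-\tau_n^2)^{-1/2}dF(r)$, $r>\tau_n$. On the $n$th block, $(r^2-\tau_n^2)^{1/2}<a_n/n$, so this block has mass at least $n$. The later blocks have total mass at most $1$, and the earlier ones lie below $\tau_n$. Since $X_1^2=R^2-\tau_n^2$,
\[
\pk{|X_1|<1/n\mid X_2=\tau_n}\ge\frac n{n+1}.
\]
As $h_n=\tau_n^{-1/2}$, we get $h_n\Z_{n,I}\to0$ in probability, and \eqref{eq:kotz} fails. No other version of the conditional law avoids this, because $X_2$ falls in each interval of admissible values $\tau_n$ with positive probability.

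Here $q(\tau_n)\ge2n/\pi$, so $\theta_n\to0$. The example thus also shows that the von Mises relation in Theorem 3.2 b) of Hashorva et al.\ (2010), and the pointwise limit in Theorem 5.1 (b) of Hashorva and Pakes (2010), need an additional hypothesis.

\medskip
{\bf Example 2.} [Sharpness of (i)]
Let $g$ satisfy \eqref{eq:rv} and \eqref{eq:growth} but not (i). Note that (i) always fails for $\alpha<1$, since then $g(1-s)\to\infty$ as $s\downarrow0$. Choose $0<s_n\le t_n\to0$ with $M_n:=g(1-s_n)/g(1-t_n)\to\infty$. Uniform convergence forces $s_n/t_n\to0$. Put
\[
\tau_n:=1/t_n,\qquad r_n:=\tau_n/(1-s_n),\qquad
\delta_n:=\max(r_n-\tau_n,\,M_n^{-1/2})\to0 .
\]
Pass to a subsequence for which the intervals $(\tau_n,\tau_n+\delta_n]$ are disjoint. Obtain $F$ from the standard exponential law by moving the mass of the $n$th interval to the point $r_n$. Then $\oF(u)\sim e^{-u}$, we may take $w\equiv1$, and
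\[
\infty>q(\tau_n)\ge g(1-s_n)\,r_n^{-1}e^{-\tau_n}(1-e^{-\delta_n}).
\]
By \eqref{eq:tail} below, $\pk{T>\tau_n}\sim\Gamma(\alpha)t_ng(1-t_n)e^{-\tau_n}$. Hence $\theta_n=O(1/(M_n\delta_n))\to0$. So, unless $A_{II}\U_I$ vanishes almost surely, (i) is exactly the condition on $g$ under which \eqref{eq:kotz} holds for all $F$ in the Gumbel domain and all sequences of levels.

\section{Proofs}

Let $\xi_n$ have the law of $w_n(R-\tau_n)$ given $R>\tau_n$. By \eqref{eq:gum}, $\xi_n$ converges in distribution to a standard exponential variable $\xi$. Realising these variables as quantile transforms of one uniform variable, we may assume that $\xi_n\to\xi$ almost surely.

The lemma below supplies the domination. Its first part is known (see Balkema and de Haan (1974) for moments of excesses, and Foug\`eres and Soulier (2010) for polynomial tail bounds). We derive it directly from \eqref{eq:gum}.

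\begin{lem}\label{lem}
a) We have $v_n\to\infty$, and $\limsup_n\E{\xi_n^N}<\infty$ for every $N>0$.

b) Let $\varphi:(0,\infty)\to(0,\infty)$ be regularly varying at $0$ and bounded by a polynomial on each half-line $[s_0,\infty)$, $s_0>0$. Then there are $C,N$ such that, for large $n$,
\[
\varphi_n(x):=\frac{\varphi(x/v_n)}{\varphi(1/v_n)}\le Cx^N,\qquad x\ge1 .
\]
\end{lem}

\begin{proof}
a) Fix $M>0$. If $v_n\le M$, then $\oF(\tau_n-(M+1)/w_n)$ and $\oF(\tau_n-M/w_n)$ both equal $1$. Their ratio tends to $e$, so this happens only finitely often. Thus $v_n\to\infty$.

Since $2<e<3<e^2$, there is $u_0<x_F$ such that for all $t\in[u_0,x_F)$
\[
\frac{\oF(t+2M/w(t))}{\oF(t)}\le3^{-M},\qquad
\frac{\oF(t-M/w(t))}{\oF(t)}<3^{M},\qquad
\frac{\oF(t+M/w(t))}{\oF(t)}\le2^{-M}.
\]
Let $\tau_n\ge u_0$, $y\ge2M/w_n$ and $t:=\tau_n+y$. We claim that $\oF(t+y)\le2^{-M}\oF(t)$. This is trivial if $t\ge x_F$. Otherwise the first inequality, applied at $\tau_n$, gives $\oF(t-y)\ge3^M\oF(t)$. The second then forces $y>M/w(t)$, and the third gives the claim. In terms of $\xi_n$,
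\[
\pk{\xi_n>2x}\le2^{-M}\pk{\xi_n>x},\qquad x\ge2M .
\]
Iterating from $x=2M$ yields $\pk{\xi_n>x}\le(4M/x)^M$ for all $x>0$. Now take $M>N$.

b) Let $\beta$ be the index of $\varphi$, and take $s_0$ from Potter's bound with $\eta=1$. Choose $N\ge|\beta|+1$ and $C\ge1$ with $\varphi(r)\le C(r/s_0)^N\varphi(s_0)$ for $r\ge s_0$. Let $s:=1/v_n\le s_0$ and $x\ge1$. If $xs\le s_0$, Potter's bound gives $\varphi(xs)\le2x^N\varphi(s)$. If $xs>s_0$, it gives
\[
\varphi(xs)\le C(xs/s_0)^N\cdot2(s_0/s)^N\varphi(s)=2Cx^N\varphi(s).\qedhere
\]
\end{proof}

A sequence bounded in $L^2$ is uniformly integrable. So part a) of the lemma gives the rule
\begin{equation}\label{eq:ui}
Y_n\to Y\text{ a.s. and }0\le Y_n\le C(1+\xi_n)^N\text{ for large }n
\quad\Longrightarrow\quad\E{Y_n}\to\E{Y}.
\end{equation}

\medskip
\noindent\textsc{Proof of Theorem \ref{th:main}.}
Put $V:=1/W_p-1$, so that $R=T(1+V)$, and define
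\[
k(s):=\frac1{1+s}\,g\Bigl(\frac1{1+s}\Bigr),\quad s>0,\qquad\qquad
K(s):=\pk{V<s},\quad s\in\R .
\]
The density of $V$ is $k(s)/(1+s)$. As $s\downarrow0$, uniform convergence gives $k(s)\sim g(1-s)$, and Karamata's theorem gives $K(s)\sim sk(s)/\alpha$. Hence $k$ and $K$ are regularly varying at $0$ with indices $\alpha-1$ and $\alpha$. Define $k_n,K_n$ by rescaling as in Lemma \ref{lem} b).

Since $(RW)^p=R^p-T^p$, we have
\begin{equation}\label{eq:psi}
h_nRW=\frac T{\tau_n}\,\psi_n(v_nV),\qquad\text{where}\quad
\psi_n(y):=\bigl[v_n\bigl((1+y/v_n)^p-1\bigr)\bigr]^{1/p}\to(py)^{1/p}
\end{equation}
locally uniformly on $[0,\infty)$. If $\cG$ has law $Gamma(\alpha,1)$, then $(p\cG)^{1/p}\equaldis\ralp$. The task is therefore to find the conditional limits of $v_nV$. We begin with b).

\smallskip
b) Fix $t\ge0$ and $y\in(0,\infty]$. If $R=\tau_n+x/w_n$, then $T>\tau_n+t/w_n$ means $v_nV<(x-t)/(1+t/v_n)$, which requires $x>0$. Conditioning on $R$ therefore gives
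\[
\frac{\pk{T>\tau_n+t/w_n,\ v_nV<y}}{\oF(\tau_n)K(1/v_n)}
=\vk{E}\Bigl\{K_n\Bigl(\min\Bigl(y,\frac{\xi_n-t}{1+t/v_n}\Bigr)\Bigr)\Bigr\}.
\]
As $K$ is non-decreasing and bounded, Lemma \ref{lem} b) shows that the integrand is at most $K_n(1+\xi_n)\le C(1+\xi_n)^N$. By uniform convergence it tends almost surely to $\min(y,(\xi-t)_+)^\alpha$. By \eqref{eq:ui} and the lack of memory of $\xi$, the expectation tends to
\[
e^{-t}\,\E{\min(y,\xi)^\alpha}
=e^{-t}\int_0^y\alpha x^{\alpha-1}e^{-x}\,dx
=\Gamma(\alpha+1)\,e^{-t}\,\pk{\cG<y}.
\]
The case $t=0$, $y=\infty$ reads
\begin{equation}\label{eq:tail}
\pk{T>\tau_n}\sim\Gamma(\alpha+1)\oF(\tau_n)K(1/v_n)\sim\Gamma(\alpha)\oF(\tau_n)k(1/v_n)/v_n ,
\end{equation}
which recovers the product tail formula of Hashorva et al.\ (2010, Theorem 3.1) in our setting. Dividing by it, we obtain
\begin{equation}\label{eq:joint}
\bigl(w_n(T-\tau_n),\,v_nV\bigr)\ \big|\ T>\tau_n\ \todis\ (\cE,\cG),
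\qquad\text{with $\cE$ and $\cG$ independent.}
\end{equation}
Up to this point only \eqref{eq:gum} and \eqref{eq:rv} have been used.

In the setting of b) we have $U_d=\pm1$, so $\{X_d>\tau_n\}=\{T>\tau_n,\,U_d=1\}$. On this event $X_d=T$, and by \eqref{eq:rep} and \eqref{eq:psi}
\[
h_n(\X_I-\tau_nA_{IJ})
=\frac T{\tau_n}\,\psi_n(v_nV)\,A_{II}\U_I+v_n^{1/p-1}\,w_n(T-\tau_n)\,A_{IJ}.
\]
Here $v_n^{1/p-1}A_{IJ}\to1_pA_{IJ}$, and $T/\tau_n=1+w_n(T-\tau_n)/v_n\to1$ in conditional probability. Since $(T,V)$, $\U_I$ and $U_d$ are independent, \eqref{eq:exc} follows from \eqref{eq:joint} by continuous mapping.

\smallskip
a) Put $m_n:=\E{k_n(\xi_n)}$. Since $g(\tau_n/r)/r=k(r/\tau_n-1)/\tau_n$, we have $\tau_nq(\tau_n)=\oF(\tau_n)k(1/v_n)m_n$. So $q(\tau_n)$ is finite exactly when $m_n$ is, and then \eqref{eq:tail} gives $\theta_n\sim\Gamma(\alpha)/m_n$.

Fix $y>0$. By \eqref{eq:growth}, Lemma \ref{lem} b) applies to $k$. Together with uniform convergence it gives $k_n(x)\le C(1+x)^N$ for $x>y$ and large $n$. Hence, by \eqref{eq:ui},
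\begin{equation}\label{eq:away}
\E{k_n(\xi_n);\,\xi_n>y}\to\E{\xi^{\alpha-1};\,\xi>y}=\Gamma(\alpha)\,\pk{\cG>y}.
\end{equation}
Given $T=\tau_n$ we have $v_nV=w_n(R-\tau_n)$. So \eqref{eq:cond} yields
\[
\pk{v_nV>y\mid T=\tau_n}=\frac{\E{k_n(\xi_n);\,\xi_n>y}}{m_n}\sim\theta_n\,\pk{\cG>y}.
\]
The left side is at most $1$ and $y>0$ is arbitrary, so $\limsup_n\theta_n\le1$. If $\theta_n\to\theta$ along a subsequence, the conditional law of $v_nV$ converges along it to the law of $B_\theta\cG$, with independent factors. Then \eqref{eq:rep} and \eqref{eq:psi} give \eqref{eq:sub}. The limit in \eqref{eq:sub} is non-zero with probability $\theta\,\pk{A_{II}\U_I\ne\vk{0}}$. It therefore agrees in law with the limit in \eqref{eq:kotz} exactly when $\theta=1$ or $A_{II}\U_I=\vk{0}$ almost surely. As $(\theta_n)$ is bounded, the stated equivalence follows.

\smallskip
c) We must show that $m_n\to\Gamma(\alpha)$. The proof of \eqref{eq:away} did not use finiteness of $q(\tau_n)$. So it suffices to show that
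\[
L(y):=\limsup_{n\to\infty}\E{k_n(\xi_n);\,\xi_n\le y}\to0,\qquad y\downarrow0 .
\]
If $\alpha>1$, Potter's bound with $\eta=\alpha-1$ gives (i). Under (i), $k_n\le C$ on $(0,1]$ for large $n$, so $L(y)\le C(1-e^{-y})$ for $y<1$. Under (ii), for large $n$ the density of $\xi_n$ is at most $C$ on $(0,1)$, and Potter's bound with $\eta=\alpha/2$ gives $k_n(x)\le2x^{\alpha/2-1}$ there. Hence $L(y)\le Cy^{\alpha/2}$ for $y<1$. \hfill$\Box$

\end{document}
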